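# A Sharp Lower Bound for Randomized Methods for Affine Variational Inequalities in a $p$-Uniformly Convex, 2-Uniformly Smooth Banach Space

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how fast Tseng-type methods, or any other first-order methods, can solve variational inequalities in $p$-uniformly convex and uniformly smooth Banach spaces. For each $p>2$, we construct a separable space that satisfies the convexity inequality of Clarkson and the smoothness inequality of Ball, Carlen and Lieb with the constants of $L_p$. For each $N$, we give a random affine, monotone, $L$-Lipschitz operator on this space with a zero inside the ball of radius $R$. Every randomized method that makes $N$ rounds of at most $2^N$ exact evaluations and returns a point of the ball leaves a gap of at least $LR^2/(576pN^{2/p})$, with probability at least $1-2^{-N}$. A Tseng method with a stepsize depending on $N$ attains the order $N^{-2/p}$ for all Lipschitz monotone operators, so the exponent is sharp. In the same space, we obtain a lower bound of order $N^{-1-2/p}$ for convex quadratic minimization.

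**Keywords:** variational inequality problem; Tseng method; $p$-uniformly convex Banach space; randomized method; oracle complexity

## 1. Introduction

Consider a real Banach space $\mathcal E$, a nonempty closed convex set $\mathcal C\subset\mathcal E$ and an operator $\mathcal F:\mathcal E\to\mathcal E^*$. The variational inequality problem (VIP), which goes back to Stampacchia [1], asks for $u\in\mathcal C$ with

$$\langle \mathcal Fu,v-u\rangle\ge0,\qquad \forall\,v\in\mathcal C. \tag{1}$$

When $\mathcal F$ is monotone and continuous, a point $u\in\mathcal C$ solves (1) exactly when the nonnegative quantity

$$\operatorname{gap}(u)=\sup_{v\in\mathcal C}\langle \mathcal Fv,u-v\rangle$$

vanishes. Suppose also that $\mathcal F$ is $L$-Lipschitz and that $\mathcal C$ lies in a ball of radius $R$. In a Hilbert space, the averaged iterates of the methods of Korpelevich [2] and Tseng [3] have gap $O(LR^2/N)$ after $N$ steps. Nemirovski [4] obtained the rate $1/N$ for general norms that admit a strongly convex distance-generating function.

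Maluleka, Ugwunnadi, Aphane, Abass and Khan [5] considered pseudomonotone operators on $p$-uniformly convex and uniformly smooth spaces. With the duality mapping $J_p$ and the Bregman projection $\Pi_{\mathcal C}$, Tseng's step becomes

$$\begin{cases} z_k=\Pi_{\mathcal C}\,J_p^{-1}(J_pu_k-\lambda_k\mathcal Fu_k),\\ u_{k+1}=J_p^{-1}\big(J_pz_k-\lambda_k(\mathcal Fz_k-\mathcal Fu_k)\big).\end{cases} \tag{2}$$

They combine this step with outer approximations of $\mathcal C$, a fixed-point mapping, a Halpern anchor and an inertial term intended to speed up convergence. Their stepsizes stay bounded away from zero, as in the Hilbert case. This raises the question of how much speed such modifications can gain in these spaces.

Earlier lower bounds are mainly of two kinds. The first kind concerns affine operators. In Euclidean spaces, see Nemirovsky [6] and Ouyang and Xu [7] for deterministic methods, and Dereziński, Epperly and Meyer [8] and Shamir [9] for randomized ones. Loginov et al. [10] recently gave an affine example with non-Euclidean constraints, and they note that it yields no randomized bound.

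The second kind concerns nonlinear operators. Guzmán and Nemirovski [11] showed that smooth convex minimization in $\ell_p$, $2<p<\infty$, has worst-case error of order $N^{-1-2/p}$; see [12] for randomized and parallel methods. Their functions are smoothed maxima, which locally do not depend on the directions that the method has not yet discovered. An affine operator has no such property: an arbitrarily small correlation of a query with a hidden direction appears in the exact answer.

There is also a reason to expect affine problems to be easier. If $\mathcal E$ is 2-uniformly smooth, as $L_p$ is for $p>2$, then every bounded linear operator $\mathcal E\to\mathcal E^*$ factors through a Hilbert space, by Kwapień's theorem (see [13], Chapter 3). Each affine problem is then a Hilbert space problem in some unknown metric. In several settings, adaptive methods are able to learn a suitable metric [14,15].

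**Question 1:** Suppose that $\mathcal E$ is as convex and as smooth as $L_p$, $p>2$, and that $\mathcal F$ is affine and monotone. Can inertia, anchoring, variable metrics or randomization always recover the rate $1/N$, or at least improve the order attained by (2)?

We answer both parts in the negative. Theorem 1 gives a separable space $\mathcal E_p$ of this kind in which no randomized method improves on the order $N^{-2/p}$ for affine monotone problems. This remains true if the method can apply the adjoint and can make $2^N$ evaluations in each round. Theorem 2 shows that (2), with a small constant stepsize, attains this order for all Lipschitz monotone operators. We know of no earlier lower bound of this order for affine problems that holds for randomized methods, or in a 2-uniformly smooth space. The space is constructed for the purpose, the hard problem depends on $N$, and no lower bound is claimed for $L_p$ itself.

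Several ingredients come from earlier work:

- Tridiagonal hard instances are classical [6,7].
- Alternating $\ell_p$- and $\ell_2$-sums occur in examples of uniformly convex spaces without unconditional martingale differences [16,17].
- Planting a structure along random, almost orthogonal directions is in the spirit of [18].
- Lemma 6 uses Lévy's dyadic decomposition of the area of a path.
- Hiding a low-rank matrix in Gaussian noise and bounding likelihood ratios query by query follows Simchowitz, El Alaoui and Recht [19].
- Theorem 2 adapts the standard argument of [4]; accuracy-dependent steps in $\ell_p$ appear in [20].

Our contribution is a norm for which these devices work together without any loss in the constants of $L_p$. We use no result of [5]. In fact, Example 2 shows that its convergence theorem needs modification when $p>2$.

## 2. Preliminaries

We write $|\cdot|$ for Euclidean norms, and $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for the spectral and Frobenius norms of matrices.

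**Definition 1.** *Let $p\ge2$. A seminorm is $p$-admissible if, for all $x,y$,*

$$\big(\|x+y\|^p+\|x-y\|^p\big)^{2/p}\le2\|x\|^2+2\|y\|^2, \tag{3}$$

$$\|x+y\|^2+\|x-y\|^2\le2\|x\|^2+2(p-1)\|y\|^2. \tag{4}$$

Both inequalities hold in $L_p$, where the constants are best possible; (4) is the inequality of Ball, Carlen and Lieb [21]. Inequality (3) implies Clarkson's inequality

$$\|x+y\|^p+\|x-y\|^p\le2^{p-1}(\|x\|^p+\|y\|^p).$$

Hence the moduli of convexity and smoothness of a $p$-admissible norm satisfy

$$\delta_{\mathcal E}(\epsilon)\ge1-\big(1-(\epsilon/2)^p\big)^{1/p}=\delta_{L_p}(\epsilon),\qquad \rho_{\mathcal E}(t)\le\frac{p-1}2\,t^2 .$$

In particular, the space is $p$-uniformly convex and 2-uniformly smooth.

**Lemma 1.** *Let $p\ge2$.*

(i) *A seminorm built from absolute values of linear functionals by finitely many weighted $\ell_2$-sums and $\ell_p$-sums is $p$-admissible.*

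(ii) *$p$-admissibility is preserved by finite or countable weighted $\ell_2$-sums, by composition with linear maps, and by quotients.*

**Proof.** Consider an inequality of the form

$$\big(\nu(x+y)^a+\nu(x-y)^a\big)^{2/a}\le\alpha\,\nu(x)^2+\alpha'\nu(y)^2. \tag{5}$$

Suppose that it holds for seminorms $\nu_i$, and let $\nu=(\sum_iw_i\nu_i^s)^{1/s}$ with $w_i\ge0$ and $2\le s\le a$. Minkowski's inequality, first in $\ell_{a/s}$ and then in $\ell_{s/2}$, bounds the left side of (5) by

$$\Big(\sum_iw_i\big(\alpha\nu_i(x)^2+\alpha'\nu_i(y)^2\big)^{s/2}\Big)^{2/s}\le\alpha\,\nu(x)^2+\alpha'\nu(y)^2 .$$

Thus (5) holds for $\nu$.

Real numbers satisfy (3), since the $\ell_p$-norm is at most the $\ell_2$-norm. They also satisfy Bonami's two-point inequality [22],

$$\Big(\frac{|x+y|^p+|x-y|^p}2\Big)^{2/p}\le x^2+(p-1)y^2 .$$

Both inequalities have the form (5) with $a=p$, so both pass to the seminorms in (i). The second implies (4) by the power mean inequality. This proves (i).

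For sums in (ii), apply the same argument with $s=2$ to (3) and (4). Composition with a linear map is immediate. For quotients, the sum and difference of representatives of $x$ and $y$ represent $x+y$ and $x-y$. □

Let $Y_0,Y_1$ be $\mathbb C^m$ with two norms, and let $0<\theta<1$. The norm of $y$ in the complex interpolation space $Y_\theta=[Y_0,Y_1]_\theta$ is

$$\inf_f\ \max_{j=0,1}\ \sup_{t\in\mathbb R}\|f(j+it)\|_{Y_j}.$$

Here $f$ is continuous on the strip $0\le\operatorname{Re}z\le1$, is holomorphic inside it, vanishes at infinity and satisfies $f(\theta)=y$.

**Lemma 2** ([23], Chapter 4 and Theorem 5.1.2)**.** *In this setting, the following hold:*

(i) $\|y\|_{Y_\theta}\le\|y\|_{Y_0}^{1-\theta}\|y\|_{Y_1}^\theta$.

(ii) *A linear functional of norm at most $c$ on both $Y_0$ and $Y_1$ has norm at most $c$ on $Y_\theta$.*

(iii) *If $1\le a_0,a_1<\infty$ and $\frac1a=\frac{1-\theta}{a_0}+\frac\theta{a_1}$, then $[\ell^2_{a_0}(Y_0),\ell^2_{a_1}(Y_1)]_\theta=\ell^2_a(Y_\theta)$ with equal norms.*

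**Lemma 3.** *Let $Y_0$ be Hilbertian and let $Y_1=\ell_r^m$, where $2\le r<\infty$. If $p>2$ and*

$$0<\theta\le1-2/p,\qquad (r-1)^\theta\le p-1, \tag{6}$$

*then the norm of $Y_\theta$ is $p$-admissible.*

**Proof.** The norm of $Y_0$ satisfies the parallelogram law, and that of $Y_1$ is $r$-admissible by Lemma 1(i). Take $s>\|x\|_{Y_\theta}$ and $t>\|y\|_{Y_\theta}$. Choose $f,g$ as above, with $f(\theta)=x$, $g(\theta)=y$ and boundary norms at most $s$ and $t$, respectively.

The pair $(f+g,f-g)$ has squared norm at most $2s^2+2t^2$ in $\ell_2^2(Y_0)$ on the left boundary line, and in $\ell_r^2(Y_1)$ on the right one. The exponent $a$ given by Lemma 2(iii) is at most $p$. Letting $s$ and $t$ decrease to the two norms proves (3).

Next, put $\kappa=\sqrt{r-1}$. The pair $f(z)\pm\kappa^{\theta-z}g(z)$ has squared norm at most $2s^2+2\kappa^{2\theta}t^2$ in $\ell_2^2(Y_j)$ on the line $\operatorname{Re}z=j$, for $j=0,1$. Lemma 2(iii) and (6) give (4). □

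**Lemma 4** ([24,25])**.** *If $v$ is uniformly distributed on the unit sphere of $\mathbb R^d$ and $|x|=1$, then $\mathbb P(|\langle v,x\rangle|>\mu)\le2e^{-d\mu^2/2}$ for $\mu>0$. If $G$ is an $m\times m$ matrix with independent standard normal entries, then $\mathbb E\|G\|_{\rm op}\le2\sqrt m$.*

For a bounded linear operator $\mathcal A:\mathcal E\to\mathcal E^*$, define $\mathcal A^*:\mathcal E\to\mathcal E^*$ by $\langle\mathcal A^*x,y\rangle=\langle\mathcal Ay,x\rangle$.

**Definition 2.** *A method with $N$ rounds and width $w$ for $\mathcal Fx=\mathcal Ax-b$ knows all the data except $\mathcal A$. In each round, it selects at most $w$ points $x\in\mathcal E$ and receives $\mathcal Ax$ and $\mathcal A^*x$ exactly. After the last round, it returns a point of $\mathcal E$. The queries and the output are measurable functions of the earlier answers and of a random seed independent of $\mathcal A$. These functions are defined for all possible answers.*

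No restriction is placed on memory or computation, and the queries need not lie in any prescribed span. For affine $\mathcal F$, one iteration of (2), or of Algorithm 1 in [5], takes two rounds of width one.

## 3. Main Result

Fix $p>2$. We first build a finite-dimensional space $E_n$ for each $n\in\{2,4,8,\dots\}$. It depends on an integer $d\ge2^n$, which will be chosen last.

---

**Construction 1.** The space $E_n$.

**Step 1.** Let $\mathcal T$ be the complete $d$-ary tree of depth $n$, with root $o$. It has at most $2d^n$ nodes. Let $H=H_0\oplus\dots\oplus H_n$ be the Euclidean sum of $n+1$ copies of $\mathbb R^d$. Assign a unit vector $v_t\in H_k$ to each node $t$ of depth $k$, so that:

(V1) the vectors of the children of each node of depth $k<n$ form an orthonormal basis of $H_{k+1}$;

(V2) $|\langle v_s,v_t\rangle|\le d^{-1/3}$ whenever $s\ne t$.

Define $V:H\to\mathbb R^{\mathcal T}$ by $(Vx)(t)=\langle v_t,x\rangle$.

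**Step 2.** For $h\in\{1,2,4,\dots,n\}$ and each node $t$ whose depth is a multiple of $h$, define a seminorm $\nu_{h,t}$ on $\mathbb R^{\mathcal T}$. It is zero if $t$ is a leaf. Otherwise, let $S$ be the set of descendants lying $h$ levels below $t$, let $(\epsilon_s)_{s\in S}$ be independent uniform signs, and set

$$\nu_{h,t}(a)^p=2\,\mathbb E\bigg[\Big(\big(a(t)-\sum_{s\in S}\epsilon_sa(s)\big)^2+\sum_{s\in S:\ \epsilon_s=1}\nu_{h,s}(a)^2\Big)^{p/2}\bigg]. \tag{7}$$

Put $\|a\|_X^2=a(o)^2+\sum_h\nu_{h,o}(a)^2$.

**Step 3.** Let $r=6n$, and fix $\theta=\theta(p,n)$ satisfying (6). On $\mathbb C^{\mathcal T}$, let $Y_1=\ell_r(\mathcal T)$, and let $Y_0$ carry the Hilbertian quotient norm

$$\|c\|_{Y_0}^2=\inf\{|a|^2+|x|^2:\ c=a+Vx\},$$

where $a$ and $x$ may be complex. Put $Y=[Y_0,Y_1]_\theta$.

**Step 4.** Let $E_n$ be $H$ with the norm

$$\|x\|^2=\frac{|x|^2}{n+1}+\inf\big\{\|a\|_X^2+16n\|c\|_Y^2:\ a,c\in\mathbb R^{\mathcal T},\ a+c=Vx\big\}. \tag{8}$$

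---

**Remark 1.** *Vectors satisfying (V1) and (V2) exist for all large $d$. Choose the bases in (V1) independently and uniformly at random. Siblings have orthogonal vectors, as do nodes of different depths. For every other pair, the two vectors are independent and uniform on a sphere. By Lemma 4, (V2) fails with probability at most $8d^{2n}\exp(-d^{1/3}/2)$, which tends to zero.*

**Remark 2.** *Each part of (8) has its own role. The space $X$ controls all dyadic increments along every branch, while giving the indicator of a branch a norm of order only $n^{1/p}$. The map $V$ fits the whole tree into dimension $(n+1)d$, where a Gaussian matrix of small norm can conceal the branch. The space $Y$ absorbs the errors caused by this compression.*

A branch is a path $\beta=(\beta_0,\dots,\beta_n)$ from $\beta_0=o$ to a leaf. We write

$$x_\beta=\sum_{k=0}^nv_{\beta_k},\qquad V_\beta x=(\langle v_{\beta_k},x\rangle)_{k=0}^n .$$

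Let $\mathcal D$ be the family of the $2n-1$ intervals $[jh,(j+1)h]\subset[0,n]$, where $j$ is an integer and $h\in\{1,2,4,\dots,n\}$. For $\xi\in\mathbb R^{n+1}$ and $I=[i,j]$, put $\xi_I=\xi_j-\xi_i$. Define the Hilbertian norms

$$[\xi]^2=\xi_0^2+\sum_{I\in\mathcal D}\xi_I^2,\qquad |x|_\beta^2=\frac12[V_\beta x]^2+\frac{|x|^2}{n+1}.$$

**Lemma 5.** *The norm of $E_n$ is $p$-admissible. If $d$ is large enough in terms of $p$ and $n$, then for every branch $\beta$ and every $x\in H$,*

$$|x|_\beta\le\|x\|\le9\sqrt n\,|x|,\qquad \|x_\beta\|^2\le5p\,n^{2/p}. \tag{9}$$

**Proof.** The seminorm $\|\cdot\|_X$ is $p$-admissible by Lemma 1(i), and $\|\cdot\|_Y$ is $p$-admissible by Lemma 3. Lemma 1(ii) then applies to (8).

*Lower estimate.* Fix $s\in S$ in (7). Keeping only the event $\epsilon_s=1$ turns $2\,\mathbb E$ into the conditional expectation on that event. By Jensen's inequality,

$$\nu_{h,t}(a)^2\ge(a(t)-a(s))^2+\nu_{h,s}(a)^2 .$$

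Iterating along $\beta$ and summing over $h$ gives $[a|_\beta]\le\|a\|_X$.

Every coordinate functional has norm at most $\sqrt2$ on $Y_0$ and on $Y_1$, hence also on $Y$. Therefore

$$[c|_\beta]^2\le8n\max_t|c(t)|^2\le16n\|c\|_Y^2 .$$

If $Vx=a+c$, it follows that $\frac12[V_\beta x]^2\le\|a\|_X^2+16n\|c\|_Y^2$. Thus $|x|_\beta\le\|x\|$.

*Upper estimate.* By (V2), the Gram matrix of any $j$ of the vectors $v_t$ has norm at most $1+jd^{-1/3}$. Hence the $j$th largest of the numbers $\langle v_t,x\rangle^2$ is at most $(1/j+d^{-1/3})|x|^2$. Minkowski's inequality in $\ell_{r/2}$ yields

$$\|Vx\|_{Y_1}^2\le\Big(\big(\textstyle\sum_{j\ge1}j^{-r/2}\big)^{2/r}+d^{-1/3}(2d^n)^{2/r}\Big)|x|^2\le4|x|^2 .$$

Also $\|Vx\|_{Y_0}\le|x|$, so $\|Vx\|_Y\le2|x|$. Taking $a=0$ in (8) gives $\|x\|^2\le65n|x|^2$.

*The vector $x_\beta$.* Let $\mathbf 1_\beta\in\mathbb R^{\mathcal T}$ be the indicator of $\beta$. In (7), take $a=\mathbf 1_\beta$ and $t\in\beta$, and let $s$ be the node of $S$ on $\beta$. The other nodes of $S$ contribute nothing. The quantity raised to the power $p/2$ is $\nu_{h,s}(a)^2$ if $\epsilon_s=1$, and it is $4$ if $\epsilon_s=-1$. Thus $\nu_{h,t}(a)^p=\nu_{h,s}(a)^p+2^p$, and so

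$$\|\mathbf 1_\beta\|_X^2=1+4\sum_h(n/h)^{2/p}\le1+\frac{4n^{2/p}}{1-2^{-2/p}}\le1+4p\,n^{2/p}.$$

The remainder $c=Vx_\beta-\mathbf 1_\beta$ has all its coordinates bounded in absolute value by $d^{-1/3}$. Hence $\|c\|_{Y_1}\le2d^{-1/6}$, while $\|c\|_{Y_0}^2\le2(n+1)$. Since $\theta$ does not depend on $d$, Lemma 2(i) gives $16n\|c\|_Y^2\le1$ for large $d$, uniformly in $\beta$. Then $\|x_\beta\|^2\le3+4pn^{2/p}$. The proof is completed by noting that $pn^{2/p}\ge p\,2^{2/p}\ge4$. □

Next, define tridiagonal matrices $M_1,M_2$ of order $n+1$ by

$$\langle M_1\xi,\zeta\rangle=\xi_0\zeta_0+\xi_n\zeta_n+\sum_{k=0}^{n-1}(\xi_{k+1}\zeta_k-\xi_k\zeta_{k+1}),$$

$$\langle M_2\xi,\zeta\rangle=\xi_0\zeta_0+\sum_{k=0}^{n-1}(\xi_{k+1}-\xi_k)(\zeta_{k+1}-\zeta_k).$$

Let $\mathbf 1=(1,\dots,1)$ and $e_0=(1,0,\dots,0)$.

**Lemma 6.** *Both matrices are invertible, with $M_1\mathbf 1=2e_0$ and $M_2\mathbf 1=e_0$. Moreover,*

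$$\langle M_1\xi,\xi\rangle\ge\xi_n^2,\qquad\langle M_2\xi,\xi\rangle\ge\frac{\xi_n^2}{n+1}, \tag{10}$$

$$|\langle M_1\xi,\zeta\rangle|\le3[\xi][\zeta],\qquad|\langle M_2\xi,\zeta\rangle|\le[\xi][\zeta]. \tag{11}$$

**Proof.** The matrix $M_2$ is positive definite, and its other properties follow from the definition and the Cauchy–Schwarz inequality. For $M_1$, we have $\langle M_1\xi,\xi\rangle=\xi_0^2+\xi_n^2$ and

$$M_1\xi=(\xi_0+\xi_1,\ \xi_2-\xi_0,\ \dots,\ \xi_n-\xi_{n-2},\ \xi_n-\xi_{n-1}).$$

This gives $M_1\mathbf 1=2e_0$. If $M_1\xi=0$, the last $n$ equations make $\xi$ constant, and the first makes it zero.

It remains to prove the first bound in (11). Put $\omega(i,j)=\xi_j\zeta_i-\xi_i\zeta_j$. Expansion gives

$$\omega(i,j)+\omega(j,k)-\omega(i,k)=(\xi_k-\xi_j)(\zeta_j-\zeta_i)-(\xi_j-\xi_i)(\zeta_k-\zeta_j).$$

Apply this to the endpoints and midpoint of each $I\in\mathcal D$ of length at least two, and sum. Writing $I^-,I^+$ for the left and right halves of $I$, and $J=[0,n]$, we obtain

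$$\langle M_1\xi,\zeta\rangle=\big(2\xi_0\zeta_0+2\xi_J\zeta_0+\xi_J\zeta_J\big)+\sum_{I\in\mathcal D,\ |I|\ge2}\big(\xi_{I^+}\zeta_{I^-}-\xi_{I^-}\zeta_{I^+}\big).$$

The first bracket is a bilinear form in $(\xi_0,\xi_J)$ and $(\zeta_0,\zeta_J)$ with Frobenius norm $3$. In the sum, each interval of $\mathcal D\setminus\{J\}$ occurs once for $\xi$ and once for $\zeta$. The Cauchy–Schwarz inequality gives (11). □

The next lemma shows that a Gaussian perturbation, however small its fixed scale $\tau$, prevents a method from reaching the end of the branch in $n-1$ rounds. The perturbation is part of the matrix, and the answers remain exact.

**Lemma 7.** *Fix a tridiagonal matrix $M=(m_{ij})_{i,j=0}^n$, an integer $w\ge1$ and numbers $\tau,\epsilon,\delta>0$. Let $\beta$ be a uniformly random branch. Let $G$ be an independent matrix on $H$ with independent standard normal entries, and put*

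$$Z=B_\beta+\frac\tau{\sqrt d}\,G,\qquad B_\beta=V_\beta^TMV_\beta .$$

*There is $d_0=d_0(n,M,w,\tau,\epsilon,\delta)$ such that, for $d\ge d_0$, the output $\hat x$ of every deterministic method with $n-1$ rounds and width $w$, applied to $Z$, satisfies*

$$\mathbb P\big(|\langle v_{\beta_n},\hat x\rangle|>\epsilon|\hat x|\big)\le\delta .$$

**Proof.** Assume that $d\ge w$, and put $\sigma=\tau/\sqrt d$.

*The law of the answers.* By linearity, we may orthonormalize the queries, adding further ones when they are dependent. Thus in round $k$ the method chooses an orthogonal projection $S_k$ of rank $w$, whose range is orthogonal to the earlier ranges, and it learns $ZS_k$ and $S_kZ$. Put $P_0=I$ and $P_k=P_{k-1}-S_k$. For a matrix $D$, let

$$\Pi_kD=P_{k-1}DP_{k-1}-P_kDP_k=P_{k-1}DS_k+S_kDP_k .$$

The map $\Pi_k$ is an orthogonal projection for the Frobenius inner product, and

$$\|\Pi_kD\|_F^2\le\|DS_k\|_F^2+\|D^TS_k\|_F^2 . \tag{12}$$

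Set $y_k=\Pi_kZ$. The sum $y_1+\dots+y_k=Z-P_kZP_k$ determines all answers up to round $k$. Hence $S_k$ is a function of $y_1,\dots,y_{k-1}$, and $\hat x$ is a function of $y_1,\dots,y_{n-1}$. Let $\mathcal G_k$ be the $\sigma$-algebra generated by $\beta,y_1,\dots,y_k$.

Conditionally on $\mathcal G_{k-1}$, the matrix $P_{k-1}GP_{k-1}$ is standard Gaussian on the subspace $\{P_{k-1}DP_{k-1}\}$. This is clear for $k=1$. If it holds for $k$, the two orthogonal components $\Pi_kG$ and $P_kGP_k$ are conditionally independent and standard Gaussian, which proves it for $k+1$. Consequently, under the true law $\mathbb P$,

$$y_k\mid\mathcal G_{k-1}\ \sim\ \mathcal N(\Pi_kB_\beta,\ \sigma^2\Pi_k).$$

*A reference law.* Put $B_\beta^{(k)}=\sum_{i,j\le k}m_{ij}v_{\beta_i}v_{\beta_j}^T$. Define a second law $\mathbb Q$ for $(\beta,y_1,\dots,y_{n-1})$ by keeping $\beta$ uniform, keeping the rules of the method, and drawing

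$$y_k\mid\mathcal G_{k-1}\ \sim\ \mathcal N(\Pi_kB^{(k)}_\beta,\ \sigma^2\Pi_k).$$

Under $\mathbb Q$, the law of $(y_1,\dots,y_{k-1})$ given $\beta$ depends only on the node $\beta_{k-1}$. Given this node and these observations, the rest of the branch is therefore uniform. For $j\ge k$, conditioning further on $\beta_{j-1}$ makes $v_{\beta_j}$ uniform in an orthonormal basis of $H_j$, by (V1). Since $\operatorname{tr}S_k=w$, the $\mathcal G_{k-1}$-measurable variable

$$U_k=\frac dw\sum_{j=k}^n|S_kv_{\beta_j}|^2$$

satisfies $\mathbb E_{\mathbb Q}U_k\le1$. The same reasoning for the output, followed by Markov's inequality, gives

$$\mathbb Q\big(|\langle v_{\beta_n},\hat x\rangle|>\epsilon|\hat x|\big)\le\frac1{d\epsilon^2}. \tag{13}$$

*Comparison of the two laws.* Let $\ell_k$ be the ratio of the conditional densities of $y_k$ under $\mathbb P$ and $\mathbb Q$, taken on the range of $\Pi_k$. Then $d\mathbb P/d\mathbb Q=\ell_1\cdots\ell_k$ on $\mathcal G_k$.

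Because $M$ is tridiagonal, every nonzero term $m_{ij}v_{\beta_i}v_{\beta_j}^T$ of $D_k=B_\beta-B_\beta^{(k)}$ has $i,j\ge k$. By (12) and the Cauchy–Schwarz inequality,

$$\sigma^{-2}\|\Pi_kD_k\|_F^2\le KU_k,\qquad K=2w\|M\|_F^2/\tau^2 .$$

The constant $K$ does not depend on $d$. Computing the Gaussian integral, we get

$$\mathbb E_{\mathbb P}[\ell_k\mid\mathcal G_{k-1}]=\exp\big(\sigma^{-2}\|\Pi_kD_k\|_F^2\big)\le e^{KU_k}. \tag{14}$$

Let $\gamma=\delta/(4n)$, and define the numbers

$$\Lambda_0=1,\qquad t_k=\Lambda_{k-1}/\gamma,\qquad\Lambda_k=\Lambda_{k-1}e^{Kt_k}/\gamma .$$

They depend neither on $d$ nor on the method. Let $\Omega_k$ be the event that $\ell_j\le e^{Kt_j}/\gamma$ for all $j\le k$, with $\Omega_0$ the whole space. Then

$$\mathbb P(\Omega_k\cap\Gamma)\le\Lambda_k\,\mathbb Q(\Gamma),\qquad\forall\,\Gamma\in\mathcal G_k . \tag{15}$$

By (14), (15) and Markov's inequality,

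$$\begin{aligned}\mathbb P(\Omega_{k-1}\setminus\Omega_k)&\le\mathbb P(\Omega_{k-1}\cap\{U_k>t_k\})+\mathbb P\big(U_k\le t_k,\ \ell_k>e^{Kt_k}/\gamma\big)\\&\le\Lambda_{k-1}/t_k+\gamma=2\gamma .\end{aligned}$$

Hence $\mathbb P(\Omega_{n-1})\ge1-\delta/2$. By (13) and (15), the probability in the statement is at most $\delta/2+\Lambda_{n-1}/(d\epsilon^2)$. This is at most $\delta$ for large $d$. □

We now combine these lemmas. Put $R_n^2=6pn^{2/p}$ and

$$(b_1,L_1,c_1)=\Big(2v_o,\ 6,\ \frac12\Big),\qquad(b_2,L_2,c_2)=\Big(v_o,\ 2,\ \frac1{2n+2}\Big).$$

**Lemma 8.** *The integer $d=d(p,n)$ can be chosen so that, for each $i\in\{1,2\}$, there is a random matrix $A$ on $H$, symmetric when $i=2$, with the following properties.*

(i) *For every realization, $\langle Ax,x\rangle>0$ for $x\ne0$, and $|\langle Ax,y\rangle|\le L_i\|x\|\|y\|$. The point $\bar x=A^{-1}b_i$ satisfies $\|\bar x\|<R_n$.*

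(ii) *For every deterministic method with $n-1$ rounds and width $2^n$, with probability at least $1-2^{-n}$ the output satisfies*

$$\langle A(\hat x-\bar x),\hat x-\bar x\rangle\ge c_i .$$

**Proof.** Let $0<\eta\le1/(2n+2)$, to be fixed below independently of $d$. In Lemma 7, take $M=M_i$, $w=2^n$ and $\tau=\eta^2/(4\sqrt{n+1})$. Condition on the event $\|\tau G/\sqrt d\|_{\rm op}\le\eta^2$. By Lemma 4 and Markov's inequality, this event has probability at least $1/2$. Let $W=\tau G/\sqrt d$ if $i=1$, and let $W$ be the symmetric part of this matrix if $i=2$. Set

$$A=B_\beta+\eta I+W .$$

(i) Since $\|W\|_{\rm op}\le\eta^2\le\eta/2$,

$$\langle Ax,x\rangle\ge\langle M_iV_\beta x,V_\beta x\rangle+\frac\eta2|x|^2 . \tag{16}$$

Also $\|\eta I+W\|_{\rm op}\le1/(n+1)$. Together with (9), (11) and the Cauchy–Schwarz inequality, this gives

$$|\langle Ax,y\rangle|\le L_i|x|_\beta|y|_\beta\le L_i\|x\|\|y\|. \tag{17}$$

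Put $x_\eta=V_\beta^T(M_i+\eta I)^{-1}M_i\mathbf 1$. The vectors $v_{\beta_k}$ are orthonormal, so Lemma 6 gives $(B_\beta+\eta I)x_\eta=b_i$. Hence $A(\bar x-x_\eta)=-Wx_\eta$, and (16) yields $|\bar x-x_\eta|\le2\eta|x_\eta|$. Moreover,

$$|x_\eta-x_\beta|=\eta\,|(M_i+\eta I)^{-1}\mathbf 1|\to0\qquad(\eta\to0),$$

because $M_i$ is invertible. These bounds do not depend on $d$, $\beta$ or $G$. We can therefore fix $\eta=\eta(n)$ so that, for both values of $i$,

$$|\bar x-x_\beta|\le\frac1{25\sqrt n}. \tag{18}$$

By (9) and $pn^{2/p}\ge4$, we conclude that $\|\bar x\|\le(5pn^{2/p})^{1/2}+9/25<R_n$.

(ii) Put $\rho=\sqrt{n+1}+1+\eta^{-1/2}$, $\epsilon=1/(5\rho)$ and $\delta=2^{-n-1}$. Now choose $d$ large enough for Remark 1, for Lemma 5, and for Lemma 7 with both matrices $M_i$.

Products with $A$ and $A^T$ can be computed from products with $Z$ and $Z^T$ at the same points. Conditioning at most doubles probabilities. Thus, with probability at least $1-2^{-n}$, we have $|\langle v_{\beta_n},\hat x\rangle|\le\epsilon|\hat x|$. Assume this, and write $h=\hat x-\bar x$.

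If $|h|\ge\eta^{-1/2}$, then (16) gives $\langle Ah,h\rangle\ge1/2\ge c_i$. Otherwise $|\hat x|\le\rho$, so $|\langle v_{\beta_n},\hat x\rangle|\le1/5$. On the other hand, (18) gives $\langle v_{\beta_n},\bar x\rangle\ge24/25$. Therefore $\langle v_{\beta_n},h\rangle^2\ge(19/25)^2>1/2$, and (10) and (16) give $\langle Ah,h\rangle\ge c_i$. □

With these choices of $d$, define

$$\mathcal E_p=\Big(\bigoplus_{n=2,4,8,\dots}E_n\Big)_{\ell_2}.$$

**Theorem 1.** *Let $p>2$. The space $\mathcal E_p$ is a separable Banach space satisfying (3) and (4). Let $N\ge1$ and $L,R>0$, and let $\mathcal C$ be the closed ball of radius $R$ about the origin.*

*For each of (a) and (b) below, there are a fixed $b\in\mathcal E_p^*$ and a random monotone linear operator $\mathcal A:\mathcal E_p\to\mathcal E_p^*$ of finite rank. Every realization satisfies $\|\mathcal A\|\le L$, and $\mathcal Fu=\mathcal Au-b$ has a zero in the interior of $\mathcal C$. For every randomized method with $N$ rounds and width $2^N$, the stated conclusion about its output $\hat u$ holds with probability at least $1-2^{-N}$.*

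(a) *If $\hat u\in\mathcal C$, then*

$$\operatorname{gap}(\hat u)\ge\frac{LR^2}{576\,p\,N^{2/p}},\qquad\|\mathcal F\hat u\|\ge\frac{LR}{288\,p\,N^{2/p}} .$$

(b) *The operator $\mathcal A$ is symmetric, and the convex quadratic function $f(u)=\frac12\langle\mathcal Au,u\rangle-\langle b,u\rangle$ satisfies*

$$f(\hat u)-\min_{\mathcal E_p}f\ge\frac{LR^2}{288\,p\,N^{1+2/p}} .$$

**Proof.** The space is an $\ell_2$-sum of finite-dimensional spaces, so it is separable and complete. Its norm is $p$-admissible by Lemmas 1 and 5.

Let $n$ be the power of two with $N<n\le2N$, and let $P:\mathcal E_p\to E_n$ be the coordinate projection. Take $i=1$ for (a) and $i=2$ for (b). With $A$ and $\bar x$ from Lemma 8, define

$$\mathcal A=\frac L{L_i}P^*AP,\qquad b=\frac{LR}{L_iR_n}P^*b_i,\qquad\bar u=\frac R{R_n}\bar x .$$

Then $\mathcal A$ is monotone, $\|\mathcal A\|\le L$, $\mathcal F\bar u=0$ and $\|\bar u\|<R$.

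Fix the seed of the method. Projecting its queries by $P$ gives a deterministic method for $A$ with at most $n-1$ rounds and width at most $2^n$. We take its output to be $\hat x=(R_n/R)P\hat u$. Apply Lemma 8 and average over the seed. Since $R_n^2\le12pN^{2/p}$, with probability at least $1-2^{-N}$ we have

$$\Theta:=\langle\mathcal A(\hat u-\bar u),\hat u-\bar u\rangle\ge\frac{c_i\,LR^2}{12L_i\,p\,N^{2/p}} .$$

In case (a), this reads $\Theta\ge LR^2/(144pN^{2/p})$. Testing the gap at $v=(\hat u+\bar u)/2\in\mathcal C$ gives $\operatorname{gap}(\hat u)\ge\Theta/4$. Also $\Theta=\langle\mathcal F\hat u,\hat u-\bar u\rangle\le2R\|\mathcal F\hat u\|$.

In case (b), we have $c_2\ge1/(6N)$ and $f(\hat u)-\min f=\Theta/2$. This gives the stated bound. □

We finish by showing that the exponent in the gap bound is attained. Let $\mathcal E$ be $p$-uniformly convex and uniformly smooth, where $p\ge2$. The mapping $J_p$ is the derivative of $\varphi=\frac1p\|\cdot\|^p$, and it is a bijection onto $\mathcal E^*$. By [26], there is $\pi_p>0$ such that

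$$\Delta_p(x,y):=\varphi(x)-\varphi(y)-\langle J_py,x-y\rangle\ge\pi_p\|x-y\|^p . \tag{19}$$

The Bregman projection $\Pi_{\mathcal C}y$ is the minimizer of $\Delta_p(\cdot,y)$ over $\mathcal C$.

**Theorem 2.** *Let $\mathcal E$ be as above, and let $\mathcal C$ be a nonempty closed convex subset of the ball of radius $R$ about the origin. Let $\mathcal F$ be monotone and $L$-Lipschitz on $\mathcal E$. Run $N$ iterations of (2) from $u_1=0$, with*

$$\lambda_k=\lambda=\frac{2\pi_p}L\,s^{p/2-1},\qquad s=R^2(2p\pi_pN)^{-2/p}.$$

*Then $\bar z=\frac1N\sum_{k=1}^Nz_k$ satisfies $\operatorname{gap}(\bar z)\le2Ls$. In $\mathcal E_p$, one can take $\pi_p=2^{1-p}/p$, and then $\operatorname{gap}(\bar z)\le8LR^2N^{-2/p}$.*

**Proof.** Let $v\in\mathcal C$. The optimality condition for $z_k$ is

$$\langle J_pu_k-\lambda\mathcal Fu_k-J_pz_k,\ z_k-v\rangle\ge0 .$$

Using the second line of (2), we obtain

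$$\begin{aligned}\lambda\langle\mathcal Fz_k,z_k-v\rangle&\le\langle J_pu_k-J_pu_{k+1},z_k-v\rangle\\&=\Delta_p(v,u_k)-\Delta_p(v,u_{k+1})-\Delta_p(z_k,u_k)+\Delta_p(z_k,u_{k+1}).\end{aligned}$$

The same line of (2) gives

$$\Delta_p(z_k,u_{k+1})=\lambda\langle\mathcal Fz_k-\mathcal Fu_k,z_k-u_{k+1}\rangle-\Delta_p(u_{k+1},z_k).$$

Put $t=\|z_k-u_k\|\,\|z_k-u_{k+1}\|$. By (19) and the arithmetic–geometric mean inequality,

$$\Delta_p(z_k,u_{k+1})-\Delta_p(z_k,u_k)\le\lambda Lt-2\pi_pt^{p/2}\le\lambda Ls .$$

The last inequality is clear for $t\le s$, and for $t\ge s$ the middle expression is nonpositive. Summing over $k$ and using monotonicity, we get

$$\langle\mathcal Fv,\bar z-v\rangle\le\frac1N\sum_{k=1}^N\langle\mathcal Fz_k,z_k-v\rangle\le\frac{R^p}{p\lambda N}+Ls=2Ls .$$

Finally, in $\mathcal E_p$, convexity and Clarkson's inequality give

$$\Delta_p(x,y)\ge\varphi(x)+\varphi(y)-2\varphi\Big(\frac{x+y}2\Big)\ge\frac{2^{1-p}}p\|x-y\|^p .$$

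With this value of $\pi_p$, we have $s\le4R^2N^{-2/p}$. □

**Remark 3.** *The problems in Theorem 1 meet the assumptions placed on the data in [5]. The operator is monotone, Lipschitz and weakly sequentially continuous on the whole space. The feasible set is described by the smooth convex constraint $\|u\|^2-R^2\le0$, and the fixed-point mapping can be taken to be the identity. Hence no choice of inertial parameters, anchors or stepsizes in that algorithm gives a worst-case gap of smaller order than $N^{-2/p}$ at a feasible output.*

**Remark 4.** *The order in Theorem 1(b) is the one attained by accelerated methods for general smooth convex functions with a $p$-uniformly convex distance-generating function [27]. The hard functions in [11] are not quadratic, whereas those in Theorem 1(b) are.*

## 4. Examples

We give two analytic examples. The first concerns the hard problems, and the second concerns the stepsize.

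**Example 1.** *Each hard problem is well conditioned in some Hilbert metric.* Take the matrix $A$ of Lemma 8 with $i=1$, and let $\mathcal C$ be the ball of radius $R_n$ in $E_n$. By (9), $\mathcal C$ lies in the ball of radius $R_n$ for the Hilbertian norm $|\cdot|_\beta$. By (17), $A$ has norm at most $L_1$ in that metric. Theorem 2, applied with $p=2$ and $\pi_2=1/2$, shows that Tseng's method in this metric has gap at most $L_1R_n^2/N$ after $N$ iterations.

Thus a metric giving the Hilbert rate exists for every realization. For large $n$, Theorem 1 shows that no method can find such a metric quickly enough to benefit from it.

**Example 2.** *For $p>2$, the adaptive stepsize of [5] can fail on the real line.* Take $\mathcal E=\mathcal C=\mathbb R$ and $\mathcal Fx=x$, so that $J_px=|x|^{p-2}x$ and the only solution is $0$. In Algorithm 1 of [5], take the constraint function $g_1\equiv-1$, $T=I$, anchor $0$, inertial parameters $\theta_k=0$, initial stepsize $\varepsilon\in(0,1)$ and $a_1>0$. The stepsize rule keeps $\lambda_k=\varepsilon$, and the iteration becomes

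$$J_pz_k=a_k^{p-1}-\varepsilon a_k,\qquad J_pw_k=a_k^{p-1}-\varepsilon z_k,\qquad J_pa_{k+1}=(1-\varrho_k)J_pw_k,$$

where $\varrho_k\in(0,1)$ and $\varrho_k\to0$.

All the iterates $a_k$ are positive. Indeed, suppose that $a_k>0$. If $z_k\le0$, then clearly $J_pw_k>0$. If $z_k>0$, then $z_k<a_k$, and $J_pw_k=J_pz_k+\varepsilon(a_k-z_k)>0$.

If $a_k$ tended to $0$, then for large $k$ we would have

$$\Big(\frac{a_{k+1}}{a_k}\Big)^{p-1}=(1-\varrho_k)\bigg(1+\frac{\varepsilon(\varepsilon a_k-a_k^{p-1})^{1/(p-1)}}{a_k^{p-1}}\bigg)\longrightarrow\infty ,$$

which is impossible. Hence Theorem 1 of [5] does not hold as stated for $p>2$. The difficulty lies in inequality (33) there. It bounds $\|z_k-u_k\|^q$, with $q=p/(p-1)$, by $\Delta_p(z_k,u_k)$, whereas (19) controls the $p$th power.

## 5. Conclusions

For each $p>2$, we constructed a separable space satisfying the convexity and smoothness inequalities (3) and (4) of $L_p$. In this space, the optimal worst-case gap for affine monotone variational inequalities on a ball has order $N^{-2/p}$. The lower bound covers randomized methods with adjoint evaluations and up to $2^N$ queries per round. The upper bound is attained by a deterministic Tseng method that also handles nonlinear monotone operators. A rate of better order therefore requires more about the space than these two inequalities, or more about the operator than being affine and monotone.

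Two quantitative questions remain open here. The constants in our upper and lower bounds differ by a factor of order $p$. Also, the recursion in Lemma 7 makes the dimension of $E_n$ grow like a tower of exponentials in $n$, and we do not know the smallest dimension in which the randomized bound holds.
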